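# The Worst-Case Regret of Policy Compression in Remote Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker runs Thompson Sampling (TS) on a contextual bandit and sends arms to $N$ agents over a link of rate $R$. Pase, Gündüz and Zorzi showed that sub-linear regret is possible when $R$ exceeds the entropy $H(A^*)$ of the optimal arm. They proposed to transmit the rate-$R$ policy closest to the TS policy in forward or reverse KL divergence. We determine how far this guarantee can be improved. With the forward divergence, or any continuous convex distortion, the worst-case regret over $T$ pulls is linear, even when $H(A^*)=0$ and $R$ is arbitrarily close to the uncompressed rate. With the reverse divergence it is $N+T^{2/3}$ under the best forced exploration, and $N+T/\sqrt N$ without it. Minimizing the sum of the two divergences gives $N+\sqrt T$, which is optimal. These orders hold up to factors polynomial in $\log T$ and the size of the problem.

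## I. Introduction

Learning systems often make decisions in one place and act in another. When the link between the two is narrow, a modular design is attractive: a standard learner produces a policy, and a source coder replaces it with the nearest policy that the link can carry. The designer then only has to choose what "nearest" means.

Pase, Gündüz and Zorzi [1] developed this design for contextual bandits. They identified $H(A^*)$ as the rate that separates linear from sub-linear regret. Their achievability scheme compresses the TS policy in reverse KL divergence and adds forced exploration. Its analysis waits until the TS policy fits through the link, and so gives no regret rate. Uncompressed TS has regret of order $\sqrt T$ up to logarithms, so one may hope for the same above the threshold.

In this paper we show that this fails for every $\alpha$-divergence, and we find the true orders. The table gives the worst-case regret over instances whose entropy $H(A^*)$ is below $R$ by a fixed margin.

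| Distortion | No forced exploration | Best forced exploration |
|---|---|---|
| Forward KL, any $\alpha>0$, any continuous convex distortion | $T$ | $T$ |
| Reverse KL, any $\alpha\le0$ | $N+T/\sqrt N$ (for $N\ge\ln^{17}T$) | $N+T^{2/3}$ |
| Forward KL + reverse KL | $N+\sqrt T$ | $N+\sqrt T$ |

The lower bounds come from nearly tied arms. Among such arms TS forms preferences that depend on the context and carry no reward, and the coder spends its rate on them. In the first row it pays for this by pulling arms already known to be bad. In the second row it pays by ceasing to explore in another context.

## II. Related Work

The model, the threshold $H(A^*)$ and the two KL schemes come from [1]; see also [2]. We know of no earlier regret rate for these schemes when compression is active.

The closest work concerns approximate inference. The authors of [3] show that a ball of constant $\alpha$-divergence around the posterior *contains* approximations with linear regret, through over-exploration if $\alpha>0$ and under-exploration if $\alpha<1$. They also show that forced exploration restores $o(T)$ regret if $\alpha\le0$. The split at $\alpha=0$ is therefore theirs. In [4] and [5], two divergences of opposite direction are assumed bounded, and near-optimal regret follows. This suggested our use of a symmetrized divergence.

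Those results do not settle our question. Their bad approximations are chosen by an adversary. Here the approximation is the *best* one of rate $R$, it is exact whenever the TS policy fits, and the optimal policy is always feasible. We can choose only the rewards. Conversely, our upper bounds cannot assume that the divergence stays below a constant.

Imitation of TS by a simpler policy is analyzed in [6], in terms of the accumulated KL error. In [7], rate–distortion theory is used to compress the environment into a learning target. That TS keeps fluctuating between tied arms is studied in [8]. Our proofs borrow the comparison of selection probabilities from [9], peeling as in [10], and a binomial inequality from [11].

## III. Problem Formulation

### A. The Contextual Bandit

There are $S$ contexts with a known distribution $P>0$, and $K\ge2$ arms. Arm $a$ gives a Bernoulli reward of mean $\mu(s,a)$ in context $s$, and its gap is $\Delta(s,a)=\max_b\mu(s,b)-\mu(s,a)$. In each of $J$ rounds, $N$ agents receive independent contexts and pull one arm each. We call one pull a *step*, and put $T=NJ$ and $L=\ln T$. Rates are in nats.

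For a policy $Q(a|s)$, let $I(Q)$ be the mutual information between context and arm. It is continuous and convex in $Q$. We write $U$ for the uniform policy and
$$\langle Q,\phi\rangle=\sum_{s,a}P(s)Q(a|s)\phi(s,a).$$
Let $\pi^*$ be an optimal deterministic policy, with arms $a^*(s)$, chosen to have least rate if there are ties. Then $H(A^*)=I(\pi^*)$.

TS starts from independent uniform priors. Its policy $\pi_j(a|s)>0$ in round $j$ is the probability that arm $a$ has the largest posterior sample in context $s$.

### B. Compressed Thompson Sampling

Given a distortion $d$ and a rate $R>0$, the decision-maker computes
$$Q_j\in\arg\min\{d(Q,\pi_j):I(Q)\le R\},\qquad W_j=(1-\rho_j)Q_j+\rho_jU. \tag{1}$$
The agents sample independently from $W_j$, which also has rate at most $R$. These are the ideal coders of [1], so no finite-blocklength overhead is charged. An *exploration rule* chooses $\rho_j\in[0,1]$ as any function of the horizon and the past. Note that $\pi_1=Q_1=W_1=U$.

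The main examples of $d$ are the $\alpha$-divergences
$$d_\alpha(Q,\pi)=\sum_sP(s)\,\frac{1-\sum_a\pi(a|s)^\alpha Q(a|s)^{1-\alpha}}{\alpha(1-\alpha)}.$$
The limit $d_1$ is the forward divergence $D_{KL}(\pi\|Q)$, and $d_0$ is the reverse divergence $D_{KL}(Q\|\pi)$, both averaged over contexts. The regret on an instance $\mu$ is
$$\mathrm{Reg}(\mu)=\mathbb E\sum_{j=1}^JN\langle W_j,\Delta\rangle .$$

**Remark.** We study regret instance by instance, because $H(A^*)<R$ is a property of the instance. If the prior itself were supported on such instances, convexity would give $I(\pi_j)<R$, and nothing would ever be compressed.

## IV. Theoretical Limits

### A. Forward KL and Bounded Distortions

Call a distortion $d\ge0$ *covering* if the following hold, with $\pi$ ranging over positive policies:

1. $d(\cdot,\pi)$ is convex and lower semicontinuous, and $d(\pi,\pi)=0$.
2. $\inf\{d(Q,\pi):\|Q-\pi\|_\infty\ge\xi\}>0$ for every $\xi>0$.
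3. $D_{\max}:=\sup_\pi d(U,\pi)<\infty$.

By compactness, this includes every distortion that is continuous on pairs of policies, convex in $Q$, and zero exactly when $Q=\pi$. Total variation and Jensen–Shannon divergence are examples. It also includes $d_\alpha$ for every $\alpha>0$: property 2 follows from joint lower semicontinuity, and property 3 from the formula.

**Theorem IV.1.** *Let $K\ge2$ and $0<R<\ln K$. There is a distribution $P$ on $S=K$ contexts such that every covering distortion admits constants $c>0$ and $J_0$ with the following property. For all $N\ge1$, all $J\ge J_0$ and every exploration rule,*
$$\mathrm{Reg}(\mu)\ge cT$$
*on an instance where arm 1 is the unique optimal arm in every context. The bound also holds on one fixed instance, independent of $T$, where arm 1 is optimal in every context but has ties.*

*Proof.* See Appendix B.

The range of rates cannot be enlarged, since at $R\ge\ln K$ nothing is compressed. For covering distortions, uniformly sub-linear regret therefore needs the full rate $\ln K$, even on instances with $H(A^*)=0$. Two contexts and two arms already show this.

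### B. Reverse KL and $\alpha\le0$

These divergences penalize heavily any arm that TS has ruled out, and so avoid the previous failure. However, they charge little for omitting an arm that TS wants to try.

**Theorem IV.2.** *Let $\alpha\le0$, $R>0$ and $H_0>0$. There are $S$, $c>0$ and $T_0$ such that the following holds whenever $T\ge T_0$. Take $d=d_\alpha$, uniform contexts and $K=(S-1)\lceil L^7\rceil+2$ arms.*

*(a) For every exploration rule, some instance with unique optimal arms and $H(A^*)\le H_0$ has*
$$\mathrm{Reg}\ge c\,\big(N+T^{2/3}K^{-1/3}\big).$$

*(b) If $\rho_j\equiv0$ and $N\ge L^{17}$, some such instance has*
$$\mathrm{Reg}\ge c\,\big(N+T/\sqrt{KN}\big).$$

*Proof.* See Appendix D.

Here $S$ is constant and $K$ is polylogarithmic in $T$. Part (a) therefore rules out every bound $\mathrm{poly}(S,K,N)\,T^{2/3-\epsilon}$ for the achievability scheme of [1], however large the fixed rate and however small the entropy. The order in part (b) is that of exploring for one round and then never learning again.

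## V. Policy Compression

### A. The Compressed Policy

Let $d_{\rm sym}=d_0+d_1$. Both $d_{\rm sym}$ and $d_\alpha$ with $\alpha\le0$ have the form $\langle\pi,f(Q/\pi)\rangle$, where $f(x)=\int_1^xg$ and
$$g(x)=\frac{x^{|\alpha|}-1}{|\alpha|}\quad(\alpha<0),\qquad g(x)=\ln x\quad(\alpha=0),\qquad g(x)=\ln x+1-\frac1x\quad(d_{\rm sym}).$$

**Lemma V.1.** *For these distortions, let $Q$ be the minimizer in (1) for a target $\pi$, and let $q$ be its arm marginal. There is $\kappa\ge0$ such that*
$$G(s,a):=g\!\left(\frac{Q(a|s)}{\pi(a|s)}\right)+\kappa\ln\frac{Q(a|s)}{q(a)}$$
*satisfies*
$$G(s,a)\le G(s,b)\quad\text{whenever }Q(a|s)>0\text{ and }q(b)>0. \tag{2}$$
*Moreover, for every policy $Q'$,*
$$d(Q,\pi)\le\kappa\ln S,\qquad \kappa\,(R-I(Q'))\le d(Q',\pi). \tag{3}$$

*Proof.* See Appendix C.

**Observation.** The multiplier $\kappa$ is the price of rate, and it is shared by all contexts. In Theorem IV.2, ties raise this price so far that an unrelated context cannot afford to try an arm which no other context uses.

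In the rest of this section we assume
$$H(A^*)\le R-\eta,\qquad 0<\eta\le1,\qquad T\ge\max\{SK,\,1/\eta,\,8\}. \tag{4}$$
The notation $\tilde O$ hides powers of $L$ and constants that depend only on the distortion.

### B. Reverse KL Divergence

Both parts of Theorem IV.2 are tight up to powers of $L$.

**Theorem V.2.** *Assume (4), and let $d=d_\alpha$ with $\alpha\le0$. Then*
$$\mathrm{Reg}=\begin{cases}\tilde O\big(\sqrt{K/\eta}\,\big(SKN+\sqrt{SK}\,T^{2/3}\big)\big)&\text{if }\rho_j\equiv T^{-1/3},\\[2pt] \tilde O\big(\sqrt{K/\eta}\,\big(SKN+T\sqrt{SK/N}\big)\big)&\text{if }\rho_j\equiv0.\end{cases}$$

*Proof.* See Appendix E.

### C. Symmetrized KL Divergence

Each of the two divergences of [1] repairs the defect of the other.

**Theorem V.3.** *Assume (4), and let $d=d_{\rm sym}$ and $\rho_j\equiv0$. Then*
$$\mathrm{Reg}=\tilde O\big((K/\eta)^{3/2}\big(SKN+\sqrt{SKT}\big)\big).$$

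*Proof.* See Appendix E.

This scheme solves one convex program per round, and needs to know none of $T$, $\eta$ and $H(A^*)$. Its order in $N$ and $T$ is optimal among all algorithms, even without a rate constraint. Indeed, instances whose means do not depend on the context have $H(A^*)=0$. In the worst case they cost $\Omega(N)$ in the first round, and $\Omega(\sqrt{KT})$ for $T\ge K$ [12, Ch. 15].

## VI. Conclusion

Above the entropy threshold, the choice of distortion decides the regret exponent. Covering distortions give exponent $1$. The remaining $\alpha$-divergences give $2/3$ at best, and the symmetrized divergence gives $1/2$.

The results concern Bernoulli rewards and ideal coders, and do not cover the clustering scheme of [1]. Theorem IV.2 uses polylogarithmically many arms, so the exponent for $\alpha\le0$ at a fixed $K$ remains open. We have not optimized the dependence of the upper bounds on $K$ and $\eta$.

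## Appendix

### A. Posterior Estimates

Give each pair $(s,a)$ an independent sequence of $T$ rewards, read in order as the pair is pulled. Let $n_j(s,a)$ count its pulls before round $j$, and put $w_j=(n_j+1)^{-1/2}$. We write $\Pi$ for probability over posterior samples given the data, and $\mathrm{kl}$ for the Bernoulli divergence.

Fix a pair of mean $\mu$ after $n<T$ pulls, with $X_n$ successes, posterior sample $\theta$ and $w=(n+1)^{-1/2}$. Let $F_{n,y}$ be the distribution function of $\mathrm{Bin}(n,y)$. Define the two tail values
$$u_n=F_{n,\mu}(X_n),\qquad u_n'=1-F_{n,\mu}(X_n-1).$$
Each is at most $x$ with probability at most $x$.

Since $\theta$ is an order statistic of $n+1$ uniform variables, $\Pi(\theta>y)=F_{n+1,y}(X_n)$. Conditioning on the last trial gives
$$\Pi(\theta>y)\ge(1-y)u_n\quad(y\le\mu),\qquad\Pi(\theta<y)\ge y\,u_n'\quad(y\ge\mu). \tag{5}$$
For $0<\epsilon\le1$ we also have
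$$\Pi(\theta>\mu-\epsilon)\ge\frac{u_n}{1+w^2/\epsilon}. \tag{6}$$
To see this, generate $\mathrm{Bin}(n+1,\mu(1-\epsilon))$ as $\mathrm{Bin}(M,\mu)$ with $M\sim\mathrm{Bin}(n+1,1-\epsilon)$. Then use $\mathbb P(M\le n)=1-(1-\epsilon)^{n+1}\ge1/(1+w^2/\epsilon)$.

Call a round *typical* if every pair has $u_n,u_n'\ge T^{-3}$ at its current count.

**Lemma A.1.** *Let $T\ge\max\{SK,8\}$. With probability at least $1-2/T$, all rounds are typical. In a typical round, for every $\Gamma\ge L$:*

*(i) Each of $\Pi(\theta>\mu+2\sqrt\Gamma\,w)$ and $\Pi(\theta<\mu-2\sqrt\Gamma\,w)$ is at most $e^{-\Gamma}$.*

*(ii) If $\pi(a|s)>2e^{-\Gamma}$, then $\mu(s,b)-\mu(s,a)\le2\sqrt\Gamma\,(w(s,a)+w(s,b))$ for all $b$.*

*(iii) $\pi(a^*(s)|s)\ge T^{-4K}$ for all $s$.*

*Proof.* The probability bound is a union bound. In a typical round, Hoeffding's inequality gives $|X_n-n\mu|\le\sqrt{1.5nL}$. Applying it again to $F_{n+1,y}(X_n)$ bounds the upper tail in (i) by $\exp(-2(2-\sqrt{1.5})^2\Gamma)\le e^{-\Gamma}$. The lower tail is symmetric. If the conclusion of (ii) fails, arm $a$ can beat arm $b$ only through one of two such deviations.

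For (iii), let $y$ be the point of $[1/T,1-1/T]$ nearest to the optimal mean. Then
$$\pi(a^*|s)\ge\Pi(\theta_{a^*}>y)\prod_{b\ne a^*}\Pi(\theta_b<y).$$
A factor to which (5) applies is at least $T^{-4}$. Any other factor has the form $\Pi(\theta>1/T)$ or $\Pi(\theta<1-1/T)$, and is at least $(1-1/T)^T\ge1/4$. ∎

**Lemma A.2.** *There is an absolute constant $C$ such that, for all $\mu$, $T\ge2$ and $0<x\le1$,*
$$\mathbb P\big(\min_{n<T}u_n\le x\big)\le CLx\ln^{3/2}(e/x), \tag{7}$$
$$\mathbb P\big(\exists n<T:\ u_n<x\sqrt{(n+1)/T}\big)\le C\sqrt x. \tag{8}$$

*Proof.* We show that $\mathbb P(\min_{m\le n<2m}u_n\le x)=O(x\ln^{3/2}(e/x))$ for every $m\ge1$. We may assume that $0<\mu<1$ and that $x=\Phi(-\sqrt{2v})$ with $v\ge1$, where $\Phi$ is the normal distribution function. The inequality of [11] states that
$$F_{n,\mu}(k)\ge\Phi\big(\operatorname{sgn}(k-n\mu)\sqrt{2n\,\mathrm{kl}(k/n,\mu)}\big),\qquad 0\le k\le n.$$
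So $u_n\le x$ forces $X_n<n\mu$ and $n\,\mathrm{kl}(X_n/n,\mu)\ge v$.

Split $[m,2m]$ into $\lceil v\rceil$ intervals $[a,b]$ with $b\le(1+1/v)a$. On one interval, the event forces $X_n/n\le z$, where $z<\mu$ solves $\mathrm{kl}(z,\mu)=v/b$. It is empty if there is no solution. The likelihood ratio of $\mathrm{Ber}(z)$ to $\mathrm{Ber}(\mu)$ then reaches $e^{av/b}\ge e^{v-1}$. By Ville's inequality this has probability at most $e^{1-v}$. The claim follows from $e^{-v}=O(x\sqrt v)$ and $v\le\ln(1/x)$.

Since $u_0=1$, summing over $m=1,2,4,\dots$ gives (7). For (8), assume $x\le1/2$, use the level $x\sqrt{2m/T}$ in block $m$, and note that $x\ln^{3/2}(e/x)=O(\sqrt x)$. ∎

**Lemma A.3.** *For every pair, every round $i$ and every nonincreasing $\phi\ge0$,*
$$\sum_{j\ge i}(n_{j+1}-n_j)\phi(n_j)\le N\phi(n_i)+\sum_{n<n_{J+1}}\phi(n).$$

*Proof.* The first $N$ pulls from round $i$ onward contribute at most $\phi(n_i)$ each. A later pull with $k$ predecessors contributes at most $\phi(k-N)$. ∎

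We use this together with $\mathbb E[n_{j+1}-n_j\mid\text{past}]=NP(s)W_j(a|s)$ and the elementary bound
$$\mathbb E\,(1+\mathrm{Bin}(t,p))^{-1/2}\le(tp)^{-1/2}. \tag{9}$$

In both lower bounds, a pair of mean $0$ is called *dead*. We write $\ell(Q)$ for the probability that $Q$ pulls a dead pair, and put $Z=N\sum_j\ell(W_j)$. Thus $\mathbb EZ$ is the expected number of dead pulls. Optimal means will be at least $1/2$, so $\mathrm{Reg}\ge\mathbb EZ/2$.

### B. Proof of Theorem IV.1

*1) The instances.* Index both contexts and arms by $1,\dots,K$. Choose $P>0$ with $H(P)>R$ and with $I(\sigma)\ne R$ for every deterministic policy $\sigma$. This is possible because the first condition holds on a nonempty open set, while each equation $I(\sigma)=R$ defines a null set, by analyticity in $P$. Put $p_0=\min_sP(s)$.

The instance $\mu^\epsilon$ has $\mu(s,1)=1/2$ for all $s$, and $\mu(s,s)=1/2+\epsilon$ for $s\ge2$. All other pairs are dead.

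*2) Noticeable compression puts mass on dead pairs.*

**Lemma B.1.** *For every $\xi>0$ there is $\lambda>0$ such that any minimizer $Q$ in (1) with $\|Q-\pi\|_\infty\ge\xi$ has $\ell(Q)\ge\lambda$.*

*Proof.* Otherwise there are minimizers $Q_i$ for targets $\pi_i$ with $\ell(Q_i)\to0$ and $0<D_0\le d(Q_i,\pi_i)\le D_{\max}$. Pass to a subsequence with $Q_i\to Q$ and $\pi_i\to\pi$. Put $b=2D_{\max}/D_0$ and, for small $\tau>0$,
$$Q_i^\tau=(1-\tau-b\tau)Q_i+\tau U+b\tau\pi_i .$$
Convexity gives $d(Q_i^\tau,\pi_i)\le d(Q_i,\pi_i)-\tau D_{\max}$. Hence $Q_i^\tau$ is infeasible, and its limit satisfies $I(Q^\tau)\ge R$.

Letting $\tau\to0$ shows that $I(Q)=R>0$. Since $\ell(Q)=0$, some arm $a\ge2$ has marginal $q(a)>0$, while $Q(a|1)=0$. Now write
$$I(Q)=\sum_a\Big[\sum_sP(s)Q(a|s)\ln Q(a|s)-q(a)\ln q(a)\Big]$$
and replace $Q$ by $Q^\tau$. A bracket with $q(a)=0$ changes by $O(\tau)$, because it is homogeneous of degree one. In the other brackets each term changes by $O(\tau)$, except those with $Q(a|s)=0$. These fall by $\Omega(\tau\ln(1/\tau))$, and there is at least one. So $I(Q^\tau)<R$ for small $\tau$, a contradiction. ∎

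*3) Constants.* Choose $\xi\le1/(6K)$ so small that $I-R$ keeps its strict sign within distance $3K\xi$ of each deterministic policy. Take $\lambda\le\ell(U)$ from Lemma B.1. We first work under $\mu^\epsilon$ with $\epsilon=B/\sqrt T$. The constants $\delta$, $B$ and $J_0$ will be chosen in this order, with $J_0\ge16B^2$ so that $\epsilon\le1/4$.

A pair is *mature* once it has at least $\delta T$ pulls. A round is *regular* if:

- every pair $(s,s)$ has $u_n\ge c_1\sqrt{(n+1)/T}$ at its current count;
- every mature pair has $\Pi(|\theta-\mu|\ge\epsilon/2)\le\xi/2$.

By (8), the first condition holds in all rounds with probability at least $0.95$, for a constant $c_1>0$ depending only on $K$.

For the second, take $B\ge8/\delta$. By Kolmogorov's inequality, all pairs have $\max_{n\le T}|X_n-n\mu|\le\delta B\sqrt T/8$, except with probability $16K^2/(\delta B)^2$. A mature posterior then has mean within $\epsilon/4$ of $\mu$ and variance at most $1/(4\delta T)$. Chebyshev's inequality bounds the required probability by $4/(\delta B^2)$. So for any $\delta$, a large enough $B$ makes all rounds regular with probability at least $0.9$.

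*4) Counting steps.* Divide the regular rounds $j\ge2$ into three types.

*Type 1: $\ell(W_j)\ge\lambda/2$, or some dead pair is mature.* By Markov's inequality, these rounds contain at most $(2/\lambda+1/\delta)\,\mathbb EZ$ steps in expectation.

In the other rounds, $\rho_j<1/2$ and $\ell(Q_j)<\lambda$. Hence $\|Q_j-\pi_j\|_\infty<\xi$.

*Type 2: not type 1, and some immature pair has $\pi_j(a|s)>2\xi$.* That pair has $W_j(a|s)\ge\xi/2$. Lemma A.3 with $\phi(n)=\mathbf 1\{n<\delta T\}$ bounds the expected number of steps by
$$\frac{2K^2}{\xi p_0}\,(N+\delta T+1). \tag{10}$$

*Type 3: all others.* Each context has a mature arm, since immature arms carry total $\pi_j$-mass at most $2K\xi<1$. Let $\sigma(s)=s$ if $(s,s)$ is mature, and $\sigma(s)=1$ otherwise. If $s\ge2$ and both arms are mature, regularity gives $\pi_j(1|s)\le\xi$. Thus $\pi_j$ is within $2K\xi$ of $\sigma$, and $Q_j$ is within $3K\xi$ of $\sigma$.

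Since $I(Q_j)\le R$, we get $I(\sigma)<R$. Therefore $I(\pi_j)<R$, and $Q_j=\pi_j$ exactly. The identity policy has rate $H(P)>R$, so some $s\ge2$ has $\sigma(s)=1$. In that context,
$$\Pi\big(\max_{a\ne s}\theta_a<\tfrac12+\epsilon\big)\ge\pi_j(1|s)-\xi/2\ge\tfrac12 .$$
By (5), $\Pi(\theta_s>\frac12+\epsilon)\ge u_n/4$. So the immature pair $(s,s)$ has
$$W_j(s|s)\ge\frac{c_1}{16}\sqrt{\frac{n_j(s,s)+1}{T}}.$$
Apply Lemma A.3 from round 2, with $\phi(n)=\sqrt{T/(n+1)}\,\mathbf 1\{n<\delta T\}$. Since $n_2\sim\mathrm{Bin}(N,P(s)/K)$, inequality (9) bounds the expected number of type 3 steps by
$$\frac{16K}{c_1p_0}\Big(T\sqrt{\frac K{p_0J}}+2\sqrt{T(\delta T+1)}\Big). \tag{11}$$

Neither (10) nor (11) involves $B$. For small $\delta$ and large $J_0$, these two bounds and the first round total at most $0.4T$. Irregular rounds contribute at most $0.1T$ in expectation. Type 1 therefore accounts for at least $T/2$ steps, and $\mathbb E_\epsilon Z\ge c_2T$ for a constant $c_2>0$.

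*5) Change of measure.* Let $\epsilon'\in\{-\epsilon,0\}$. The reward sequences under $\mu^\epsilon$ and $\mu^{\epsilon'}$ differ in law in at most $KT$ independent entries, each with $\chi^2$-divergence at most $22\epsilon^2$. Cauchy–Schwarz and $Z\le T$ give
$$(c_2T)^2\le(1+22\epsilon^2)^{KT}\,\mathbb E_{\epsilon'}Z^2\le e^{22KB^2}\,T\,\mathbb E_{\epsilon'}Z .$$
The regret is thus linear on both $\mu^{-\epsilon}$ and $\mu^0$. These are the two instances in the statement. ∎

### C. The Compressed Policy

*Proof of Lemma V.1.* Program (1) is convex and $U$ is strictly feasible. So there is $\kappa\ge0$ such that $Q$ minimizes $d(\cdot,\pi)+\kappa I$ over all policies, and $\kappa I(Q)=\kappa R$. Moving mass from $a$ to $b$ in context $s$ has one-sided derivative $P(s)(G(s,b)-G(s,a))$, where the logarithmic term is omitted if $\kappa=0$. This gives (2). Comparing $Q$ with $\pi$, which has rate at most $\ln S$, and then with $Q'$ gives (3). ∎

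**Lemma C.1.** *Assume (4). Let $d$ be $d_{\rm sym}$ or $d_\alpha$ with $\alpha\le0$, and put $\Gamma=C_dL^2K/\eta$ for a large enough constant $C_d$. In a typical round:*

*(i) If $P(s)Q(a|s)\ge T^{-2}$, then for every arm $b$,*
$$\Delta(s,a)\le\Delta(s,b)+2\sqrt\Gamma\,(w(s,a)+w(s,b)).$$

*(ii) If $d=d_{\rm sym}$ and $P(s)\ge T^{-2}$, then $\pi(a|s)\le\Gamma\,Q(a|s)$ for every arm $a$.*

*Proof.* For (i), by Lemma A.1(ii) it suffices to show that $\pi(a|s)>2e^{-\Gamma}$.

Suppose first that $\beta=-\alpha>0$. Since $\pi^*$ is feasible, $d(Q,\pi)\le d(\pi^*,\pi)$. With Lemma A.1(iii), this gives
$$P(s)\,Q(a|s)^{1+\beta}\,\pi(a|s)^{-\beta}\le T^{4K\beta}.$$
Hence $\pi(a|s)\ge T^{-4K-2-2/\beta}$, which suffices.

Now let $d$ be $d_0$ or $d_{\rm sym}$. Here $Q$ has no zero entry, since otherwise a small move toward $U$ would lower the distortion. Take $Q'=(1-\tau)\pi^*+\tau\pi$ with $\tau=\eta/(2L)$. By convexity and Lemma A.1(iii),
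$$I(Q')\le R-\eta/2,\qquad d(Q',\pi)\le4LK+\ln(1/\tau)\le5LK .$$
So (3) gives $\kappa\le10LK/\eta$.

Choose $b$ with $Q(b|s)\le\pi(b|s)$. As $q(b)\ge P(s)Q(b|s)$, we have $G(s,b)\le\kappa\ln(1/P(s))$. By (2),
$$g\!\left(\frac{Q(a|s)}{\pi(a|s)}\right)\le\kappa\ln\frac{q(a)}{P(s)Q(a|s)}\le2\kappa L .$$
Since $g(x)\ge\ln x$ for $x\ge1$, we obtain $\pi(a|s)\ge e^{-2(\kappa+1)L}$. This proves (i).

For (ii), positivity of $Q$ and (2) make $G(s,\cdot)$ constant. Its average under $Q(\cdot|s)$ is
$$D_{KL}\big(Q(\cdot|s)\,\|\,\pi(\cdot|s)\big)+\kappa\,D_{KL}\big(Q(\cdot|s)\,\|\,q\big)\ge0 .$$
So $x=Q(a|s)/\pi(a|s)$ satisfies $g(x)\ge-\kappa\ln(1/P(s))\ge-2\kappa L$. For $x\le1$ we have $g(x)\le1-1/x$, and thus $1/x\le1+2\kappa L\le\Gamma$. ∎

### D. Proof of Theorem IV.2

Constants here may depend on $\alpha$, $R$ and $S$, and $T$ is sufficiently large.

*1) The instances.* Choose $S\ge32e^{5R}$ so large that the binary entropy of $1/S$ is at most $H_0$. Put $m=\lceil L^7\rceil$. There is one *common* arm $o$. One special context $s_0$ has a single *private* arm $v$. Every other context has $m$ private arms of its own. The instance $\nu^\epsilon$ is as follows:

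- In a context $s\ne s_0$, the arm $o$ and the private arms of $s$ have mean $1/2$.
- In $s_0$, the arm $o$ has mean $1-1/K$, and $v$ has mean $1-1/K+\epsilon$.
- All other pairs are dead.

For $\epsilon\ge0$ we have $H(A^*)\le H_0$. To make optimal arms unique, lower by $T^{-2}$ the mean of every private arm tied with $o$. By coupling, this changes the regret by at most 2. So we may keep the ties.

Let a policy of rate at most $R$ pull an arm private to the current context with probability $x$. Under the product of its marginals, this event has probability at most $1/S$. Data processing gives $R\ge x\ln S-\ln2$, so
$$x\le0.2. \tag{12}$$
Also $\ell(U)\ge1/2$, and hence $Z\ge N/2$.

*2) A likely event.* Work under $\nu^0$, and write $t=(j-1)N$. Let $\mathcal E$ be the event that:

- all rounds are typical;
- in each $s\ne s_0$, at least $m/2$ private arms have $\min_{n<T}u_n\ge L^{-2}$;
- before each round with $t\ge K$, every context has occurred at least $3t/(4S)$ times;
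- before each such round, the number of pulls of arms other than $o$ exceeds the sum of their conditional probabilities by at most $0.01t$.

By (7), each private arm fails its condition with probability $o(1)$, independently of the others. Since $m,K\ge L^7$, Lemma A.1 and the Hoeffding and Azuma inequalities give $\mathbb P(\mathcal E^c)\le4/T$.

Call round $j$ *calm* if
$$t\ge K,\qquad\ell(W_j)\le0.01,\qquad N\sum_{i<j}\ell(W_i)\le0.01t .$$
The other rounds contain at most $(K+N)+100Z+(100Z+N)\le K+204Z$ steps. In parts 3 and 4 we fix a calm round on $\mathcal E$ and drop its index.

*3) The price of rate is high.* We have $\rho\le2\ell(W)$ and $\ell(Q)\le2\ell(W)\le0.02$. By (12), $q(o)\ge0.78$, and at most $0.22t$ earlier pulls used an arm other than $o$.

Hence at most $0.44S$ contexts have $Q(o|s)<1/2$. Likewise, at most $0.44S$ contexts have had more than $t/(2S)$ pulls of arms other than $o$. So some $s\ne s_0$ satisfies
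$$Q(o|s)\ge\tfrac12,\qquad n(s,o)\ge\frac t{4S}.$$

In this context put $y=\frac12+4L\sqrt{S/t}\le\frac34$. Lemma A.1(i) with $\Gamma=L^2$ gives $\Pi(\theta_o>y)\le e^{-L^2}$.

At most $m/4$ private arms have more than $4t/m$ pulls. So at least $m/4$ of them have both $n+1\le5t/m$ and $u_n\ge L^{-2}$. A posterior density at $z\in[\frac12,\frac34]$ equals $(n+1)\binom n{X_n}z^{X_n}(1-z)^{n-X_n}=O(\sqrt{n+1})$. With (5), each of these arms has
$$\Pi(\theta>y)\ge\frac1{2L^2}-O\Big(\frac L{\sqrt m}\Big)\ge\frac1{4L^2}.$$
Posterior samples are independent, and therefore
$$\pi(o|s)\le e^{-L^2}+e^{-m/(16L^2)}\le2e^{-L^2}.$$

Now $f\ge0$, and $f(x)\ge\frac x2\,g(\frac x2)$ for $x\ge2$. Keeping only the term $(s,o)$ of the distortion in (3) gives
$$\kappa\ge\frac{g(e^{L^2}/8)}{4S\ln S}\ge g(T^8)+L. \tag{13}$$
The last inequality holds for large $T$, both for $g=\ln$ and for the power functions.

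*4) The special context stops exploring.* In $s_0$, compare the samples with the level $1-1/K$. By (5), arm $o$ exceeds it with probability at least $T^{-3}/K$, and $v$ falls below it with probability at least $T^{-3}/2$. Each dead arm falls below it with probability at least $1-1/K$. Hence $\pi(o|s_0)\ge T^{-8}$.

Suppose that $Q(v|s_0)/S>\ell(Q)$. Since $v$ is dead in every other context, $q(v)<2Q(v|s_0)/S$. Using $g\ge\ln$, inequality (2) and $q(o)\ge1/2$, we get
$$\ln Q(v|s_0)+\kappa\ln(S/2)\le G(s_0,v)\le G(s_0,o)\le g(T^8)+\kappa\ln2 .$$
As $\ln(S/4)\ge1$, (13) yields $Q(v|s_0)\le1/T$. In either case,
$$W(v|s_0)/S\le\ell(Q)+1/T+\rho\le4\ell(W)+1/T .$$

Let $Y=\sum_jN\,W_j(v|s_0)/S$, whose mean is the expected number of pulls of $(s_0,v)$. Adding the calm rounds, the other rounds and the event $\mathcal E^c$ gives
$$\mathbb E_0Y\le K+208\,\mathbb E_0Z+5\le M:=210\,(K+\mathbb E_0Z).$$

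*5) Comparing two instances.* Set $\epsilon=1/(4\sqrt{KM})\le1/(4K)$. Then $\mathrm{kl}(1-\frac1K,\,1-\frac1K+\epsilon)\le2K\epsilon^2$. By the chain rule, the KL divergence from the run under $\nu^0$ to the run under $\nu^\epsilon$ is at most $2K\epsilon^2M=1/8$. Pinsker's inequality bounds their total variation distance by $1/4$.

As $0\le Y\le T/S$, we get $\mathbb E_\epsilon Y\le M+T/(4S)$. Under $\nu^\epsilon$, every arm other than $v$ loses at least $\epsilon$ in $s_0$. Thus, if $M\le T/(4S)$,
$$\mathrm{Reg}(\nu^\epsilon)\ge\frac{\epsilon T}{2S}=\frac T{8S\sqrt{KM}}. \tag{14}$$
In all cases $\mathrm{Reg}(\nu^0)\ge\mathbb E_0Z/2\ge N/4$.

For (a), we are done if $\mathbb E_0Z\ge T^{2/3}K^{-1/3}$. Otherwise $M\le420\,T^{2/3}K^{-1/3}\le T/(4S)$, and (14) gives the bound.

For (b), apply Lemma C.1 to $\nu^0$ with $\eta=\min\{R,1\}$, so that $\Gamma=O(L^9)$. After the uniform first round, every count is binomial with mean $N/(SK)=\Omega(L^{10})$. So all counts exceed $64\Gamma$ with probability at least $1-1/T$, and then $2\sqrt\Gamma\,(w(s,a)+w(s,o))<1/2$ for every pair.

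By Lemma C.1(i) with $b=o$, each dead pair has probability below $T^{-2}$ in every later typical round. Hence $\mathbb E_0Z\le N+4$ and $M=O(N)$. If $M\le T/(4S)$, use (14). Otherwise $N=\Omega(T)$, and the bound $N/4$ suffices. ∎

### E. Upper Bounds

Take $\Gamma$ from Lemma C.1. Rounds that are not typical cost at most 2 in expectation. Pairs with $P(s)Q_j(a|s)<T^{-2}$ cost at most 1 in total. Lemma A.3 and Cauchy–Schwarz give
$$\mathbb E\sum_jN\langle W_j,w_j\rangle\le V:=SKN+2\sqrt{SKT}. \tag{15}$$

*1) Proof of Theorem V.2.* Let $\rho\le1/2$ be the constant exploration probability, so that $Q_j\le2W_j$. Lemma C.1(i) with $b=a^*(s)$ gives
$$\mathrm{Reg}\le3+\rho T+2\sqrt\Gamma\,\Big(2V+\mathbb E\sum_jN\langle\pi^*,w_j\rangle\Big).$$
If $\rho>0$, the count $n_j(s,a)$ dominates $\mathrm{Bin}((j-1)N,\rho P(s)/K)$. By (9), the last expectation is at most $N+2\sqrt{SKT/\rho}$. If $\rho=0$, use $n_j\ge n_2\sim\mathrm{Bin}(N,P(s)/K)$ for $j\ge2$, which gives $N+T\sqrt{SK/N}$. Both claims follow. ∎

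*2) Proof of Theorem V.3.* Contexts with $P(s)<T^{-2}$ have already been paid for, so we omit them from all sums. In the remaining contexts, Lemma C.1(ii) gives $\pi_j\le\Gamma Q_j$ in typical rounds. Average Lemma C.1(i) over $a\sim Q_j$ and $b\sim\pi_j$, and use (15):
$$\mathrm{Reg}\le3+2\sqrt\Gamma\,(1+\Gamma)V+\mathbb E\sum_{j\text{ typical}}N\langle\pi_j,\Delta\rangle. \tag{16}$$

It remains to bound the regret of the uncompressed policies. Fix a typical round and a context. Let $\mu_*$, $w_*$ and $u_*$ be the mean and the current values of $w$ and $u_n$ for the optimal arm. Put $A=\arg\max_a\theta_a$ and $\bar\theta=\max_{a\ne a^*}\theta_a$.

By Lemma A.1(i) with parameter $2L$, all arms have $|\theta_a-\mu_a|\le3\sqrt L\,w_a$, except with $\Pi$-probability at most $2/T$. When this holds,
$$\Delta(s,A)\le3\sqrt L\,w_A+\min\{(\mu_*-\bar\theta)_+,\ 3\sqrt L\,w_*\}.$$
As in [9], independence gives $\pi(a^*|s)\ge\Pi(\bar\theta<\mu_*-\epsilon)\,\Pi(\theta_{a^*}>\mu_*-\epsilon)$. By (6),
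$$\Pi(\bar\theta<\mu_*-\epsilon)\le\frac{\pi(a^*|s)}{u_*}\Big(1+\frac{w_*^2}\epsilon\Big).$$
Integrate this over $1/T\le\epsilon\le\min\{1,3\sqrt L\,w_*\}$ to obtain
$$\sum_a\pi(a|s)\Delta(s,a)\le\frac3T+3\sqrt L\sum_a\pi(a|s)\,w_a+4L\,\frac{\pi(a^*|s)\,w_*}{u_*}. \tag{17}$$

The first two terms of (17) contribute at most $3+3\sqrt L\,\Gamma V$ to (16). For the third, use $\pi_j\le\Gamma Q_j$, and replace $NP(s)Q_j(a^*|s)$ by the number of pulls in round $j$. This preserves the expectation, since the other factors and typicality are determined by the past.

Let $T_s$ be the number of occurrences of $s$. For the pair $(s,a^*(s))$, put $\underline u_s=\max\{T^{-3},\min_{n<T}u_n\}$. By Lemma A.3, the third term contributes at most
$$4L\Gamma\sum_s\mathbb E\,\frac{N+2\sqrt{T_s}}{\underline u_s}.$$
The contexts are independent of the reward sequences, and (7) gives
$$\mathbb E\frac1{\underline u_s}\le1+\int_1^{T^3}\frac{CL\ln^{3/2}(ez)}z\,dz=O(L^{7/2}).$$
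Since $\sum_s(N+2\sqrt{T_s})\le V$, the contribution is $O(L^{9/2}\Gamma V)$. Altogether,
$$\mathrm{Reg}=O\big((\Gamma^{3/2}+L^{9/2}\Gamma)\,V\big)=\tilde O\big((K/\eta)^{3/2}(SKN+\sqrt{SKT})\big).\qquad∎$$
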